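# Universality of copositivity for symmetric tensors with entries 1 or −1

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baston's theorem decides the copositivity of a symmetric ±1 matrix from its 3×3 principal submatrices. Song and Liu obtained criteria of the same kind for 4th order 3-dimensional tensors. We prove that in arbitrary dimension the ±1 case contains the general problem. For each fixed $m\ge4$, every rational 4th order symmetric tensor can be converted in polynomial time into an $m$th order ±1 tensor that is copositive, or strictly copositive, exactly when the original one is. Hence both properties are complete for the universal theory of the reals, and neither is determined by principal subtensors of bounded dimension. For $m=4$ this holds even if every entry with a repeated index equals 1. We also show that the nonpositive minima of $m$th order ±1 tensors on the simplex are exactly the algebraic numbers in $[-1,0]$. Consequently, every algebraic number in $[1/2,1]$ is the Turán density of a finite family of $m$-uniform hypergraphs.

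## 1. Introduction

Copositive tensors were introduced by Qi [15]. They describe the vacuum stability of scalar potentials [10] and give bounds for hypergraph parameters [5]. In such applications one would like a criterion that can be read off from the entries.

For a finite set $U$, let $\Delta_U=\{x\in\mathbb R^U_+:\sum_i x_i=1\}$. We identify a symmetric tensor $\mathcal T=(t_{i_1\cdots i_m})$ indexed by $U$ with its form $\mathcal Tx^m=\sum t_{i_1\cdots i_m}x_{i_1}\cdots x_{i_m}$, and put
$$\mu(\mathcal T)=\min_{x\in\Delta_U}\mathcal Tx^m,\qquad Z(\mathcal T)=\{x\in\Delta_U:\mathcal Tx^m=0\}.$$

**Definition 1.1.** A symmetric tensor $\mathcal T$ is called

- (i) **copositive** if $\mu(\mathcal T)\ge0$, and **strictly copositive** if $\mu(\mathcal T)>0$;
- (ii) a **sign tensor** if all its entries are $1$ or $-1$;
- (iii) a **simple** sign tensor if, in addition, every entry with a repeated index is $1$.

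For matrices, the sign case has a complete solution.

**Theorem 1.1** (Baston [3]; see also [7]). *A symmetric sign matrix $(m_{ij})$ with unit diagonal is copositive if and only if no three indices satisfy $m_{rs}=m_{rt}=m_{st}=-1$.*

Hoffman and Pereira [8] extended this to entries $0,\pm1$. Song and Liu [20] began its extension to tensors. In order 4 and dimension 3, they gave criteria for strict copositivity when $t_{iiii}=t_{iiij}=1$, and for copositivity when $t_{iiii}=t_{iijj}=1$. Further 3-dimensional cases appear in [19]. Theorem 1.1 holds in every dimension, so these results raise the question of whether sign tensors also have a criterion valid in every dimension.

For general rational coefficients the complexity is known. Write $\forall\mathbb R$ for the class of problems that reduce in polynomial time to deciding universal sentences over the reals. It contains coNP.

**Theorem 1.2** ([4, Theorem 2.3], see also [18]; [17]). *Deciding whether a rational quartic form is nonnegative is $\forall\mathbb R$-complete. So is deciding whether a system of rational quadratic equations has no solution in the unit ball.*

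This does not settle the sign case, just as the hardness of general matrix copositivity does not contradict Theorem 1.1.

A sign tensor can also be viewed as a hypergraph whose edges are the multisets with entry $-1$. Its normalized Lagrangian is $(1-\mu(\mathcal T))/2$, so copositivity says that the Lagrangian is at most $1/2$.

**Theorem 1.3** (Pikhurko [14, Theorem 3], applied to a minimal non-recursive pattern). *For every sign tensor $\mathcal T$ of order $m\geq 3$, the number $(1-\mu(\mathcal T))/2$ is the Turán density of a finite family of $m$-uniform hypergraphs.*

Frankl and Rödl [6] showed that Turán densities can accumulate from above. Liu and Pikhurko showed that they can have arbitrarily large algebraic degree [11], and that the densities of possibly infinite families fill some interval $[1-\delta_m,1]$ [12]. Xiao and Yang [21] showed that every real number field is generated by a Turán density.

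We borrow three ideas from this literature: spectral conditions that make uniform weights optimal [9, 12, 16], recursive approximation of a prescribed value [12], and the encoding of monomials by orbits of a cyclic shift [21]. We also need two results on simple regular graphs. Here $\lambda_2$ is the second largest adjacency eigenvalue.

**Theorem 1.4.** *(i)* (Alon [2, Theorem 1.3].) *There is $N_*$ such that, for every even $N\ge N_*$, a 15-regular graph on $N$ vertices with $\lambda_2\le8$ can be constructed in polynomial time.*

*(ii)* (Marcus, Spielman and Srivastava [13].) *Every $d$-regular graph with $d\geq 3$ has a 2-lift whose new eigenvalues are at most $2\sqrt{d-1}$.*

In this paper we show that sign tensors of order at least 4 are universal in the following sense.

**Definition 1.2.** A tensor $\mathcal T$ **represents** a tensor $\mathcal A$, possibly of another order, if two conditions hold. First, $\mu(\mathcal T)$ and $\mu(\mathcal A)$ are both positive, both zero or both negative. Second, if they are zero, then $Z(\mathcal A)=\pi Z(\mathcal T)$ for a matrix $\pi$ with at most one nonzero entry in each column.

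This relation is transitive. We first prove that every rational 4th order tensor is represented by a simple 4th order sign tensor computable in polynomial time (Theorem 3.3). Simple tensors lie in both classes of Song and Liu, and all their 3-dimensional principal subtensors have only entries 1. We then determine the nonpositive minima of sign tensors (Theorems 3.6 and 4.1), and pass to every order $m\ge4$ (Theorem 4.3). It follows that copositivity of sign tensors is $\forall\mathbb R$-complete and that Baston's theorem has no analogue in these orders (Corollaries 4.4 and 4.5).

## 2. Sign tensors built from tensors of lower order

Let $C_m$ be the set of minima $\mu(\mathcal T)$ of sign tensors of order $m$. Its elements lie in $[-1,1]$, and they are algebraic by the Tarski–Seidenberg theorem.

A **sign array of type $(k,l)$** on $(U,V)$ is a map $\mathcal S:U^k\times V^l\to\{\pm1\}$ that is symmetric in each of the two groups of indices. It defines a form $\mathcal S(u,v)$ of bidegree $(k,l)$. Let $\mu(\mathcal S)$ be the minimum of this form on $\Delta_U\times\Delta_V$, and let $C_{k,l}$ be the set of these minima. Taking $U$ or $V$ to be a point shows that $C_k\cup C_l\subseteq C_{k,l}$ for $k,l\ge1$. Also $C_{m,0}=C_{0,m}=C_m$.

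**Lemma 2.1.** *If $c_k\in C_{k,m-k}$ for $0\le k\le m$, then*
$$\min_{a,b\ge0,\ a+b=1}\ \sum_{k=0}^m\binom mk c_ka^kb^{m-k}\ \in\ C_m .$$

**Proof.** Choose $\mathcal S_k$ on $(U_k,V_k)$ with $\mu(\mathcal S_k)=c_k$. Put $U=\prod_kU_k$ and $V=\prod_kV_k$. Define $\mathcal T$ on $U\sqcup V$ as follows. If exactly $k$ of the $m$ indices lie in $U$, the entry is the value of $\mathcal S_k$ at their $k$th coordinates.

Write $x\in\Delta_{U\sqcup V}$ as $(au,bv)$ with $u\in\Delta_U$ and $v\in\Delta_V$. Let $u_{(k)},v_{(k)}$ be the marginals on $U_k,V_k$. Then
$$\mathcal Tx^m=\sum_{k=0}^m\binom mk a^kb^{m-k}\,\mathcal S_k(u_{(k)},v_{(k)}).\tag{2.1}$$
Product distributions realize arbitrary marginals, so all the $\mathcal S_k$ can be minimized simultaneously. ∎

We say that $\mathcal T$ is obtained by **gluing** the $\mathcal S_k$. Formula (2.1) remains valid if two of the sets $U_k$ coincide and are used as a single factor of $U$. The two corresponding marginals are then equal.

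For $q\ge k$, let $\mathcal R_{k,q}$ be the sign tensor of order $k$ and dimension $q$ whose entry is $-1$ exactly when the indices are distinct.

**Lemma 2.2.** *We have $\mu(\mathcal R_{k,q})=1-2q(q-1)\cdots(q-k+1)/q^k$. Moreover, $C_2$ contains $2/q-1$ for $q=1,2,\dots,\infty$, and $C_3$ contains $\frac14,\ 0,\ -\frac19,\ -\frac12$ and $-1$.*

**Proof.** The formula follows from Maclaurin's inequality. It gives the values $2/q-1$ for $2\le q<\infty$, and the values $\frac14$ and $-\frac19$. The values $\pm1$ occur in dimension one. Finally, Lemma 2.1 with coefficients $(1,-\frac13,-\frac13,1)$ gives $0$, and with $(1,-1,-1,1)$ it gives $-\frac12$. ∎

**Lemma 2.3.** *Let $M$ be a symmetric matrix indexed by $X$ with entries in $C_2$. There is a sign array $\mathcal S$ of type $(2,2)$ on some $(X,V)$ such that*
$$\min_{v\in\Delta_V}\mathcal S(u,v)=u^\top Mu\qquad\text{for all }u\in\Delta_X.$$
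*The set $V$ depends only on the set of values of the entries. In particular, $\mu(M)\in C_{2,2}$.*

**Proof.** For each value $c$ occurring in $M$, choose a sign matrix $B_c$ on a set $V_c$ with $\mu(B_c)=c$. Put $V=\prod_cV_c$ and $\mathcal S(i,i';j,j')=B_c(j_c,j'_c)$, where $c=M_{ii'}$. The coefficient of $u_iu_{i'}$ in $\mathcal S(u,v)$ is then at least $M_{ii'}$. A product of minimizers of the $B_c$ gives equality for all $i,i'$. ∎

## 3. Copositivity of 4th order sign tensors

### 3.1. Forms with small integer coefficients

Put
$$\varphi(a,b)=\tfrac12a^4+a^3b-3a^2b^2+ab^3+\tfrac12b^4=\tfrac12(a-b)^2(a^2+4ab+b^2),$$
$$\Phi(\theta)=\min_{a,b\ge0,\ a+b=1}\big(\varphi(a,b)+\theta a^4\big).$$
The function $\Phi$ is continuous, has the same sign as $\theta$, and satisfies $\Phi(\theta)\le\theta/16$. For a polynomial $g$, let $\|g\|$ be the sum of the absolute values of its coefficients.

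**Theorem 3.1.** *Let $g\neq0$ be a quartic form in $n$ variables with integer coefficients. Let $N\ge\max\{N_*,10^4\|g\|\}$ be a multiple of $72$. In time polynomial in $n$ and $N$ one can construct a simple 4th order sign tensor $\mathcal T$ that represents $g$ and satisfies*
$$\mu(\mathcal T)=\Phi\big(48\,\mu(g)/N^3\big).$$

**Proof.** Put $D=\|g\|$ and $X=\{1,\dots,n\}\times\mathbb Z_N$. We call the sets $\{i\}\times\mathbb Z_N$ *fibres*.

*Step 1: blocks.* Write $g=\sum_{\nu=1}^D\varepsilon_\nu\, y_{i_{\nu1}}y_{i_{\nu2}}y_{i_{\nu3}}y_{i_{\nu4}}$ with $\varepsilon_\nu=\pm1$. Define
$$(s_{\nu1},\dots,s_{\nu4})=72(6D+\nu)\,(0,1,3,7)+\tfrac{1+\varepsilon_\nu}2\,(0,1,2,3).$$
For $t\in\mathbb Z_N$, call $\{(i_{\nu p},t+s_{\nu p}):1\le p\le4\}$ a *block* of sign $\varepsilon_\nu$.

For $p<q$, the difference $s_{\nu q}-s_{\nu p}$ equals $72(6D+\nu)\kappa+o$ with $0\le o\le3$. The six pairs give the six values $\kappa=1,2,3,4,6,7$. Since $7D/(6D+1)<7/6$, all $6D$ differences are distinct. They lie in $(0,N/2)$. Hence each block has four points, and two blocks share at most one point. Put
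$$P(u)=\sum_{\text{blocks }B}\operatorname{sign}(B)\prod_{z\in B}u_z .$$

*Step 2: the tensor.* Give $(i,t)$ the colour $t\bmod8$ if $t$ is even, and $t\bmod18$ if $t$ is odd. There are four even colours and nine odd colours. Let $\mathcal W$ be the sign tensor on these 13 colours whose entry is $-1$ exactly at two distinct even and two distinct odd colours. If a distribution $w$ has mass $\alpha$ on the even colours, then
$$\mathcal Ww^4\ge1-48\cdot\tfrac38\alpha^2\cdot\tfrac49(1-\alpha)^2\ge\tfrac12 .$$
Equality holds when the even colours have weight $\frac18$ and the odd colours have weight $\frac1{18}$. This is the colour distribution of any $u\in\Delta_X$ that is constant on fibres.

Pull $\mathcal W$ back to $X$ through the colouring. Its entry is $-1$ on positive blocks, whose second coordinates are consecutive modulo 72. Its entry is $+1$ on negative blocks, which are monochromatic. Reverse the entries on all blocks and call the result $\mathcal S_4$. Then
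$$\mathcal S_4u^4\ge\tfrac12+48P(u)\qquad(u\in\Delta_X),\tag{3.1}$$
with equality if $u$ is constant on fibres.

On each fibre place the graph of Theorem 1.4(i), and let $A$ be the adjacency matrix of the union. Let $M$ have entries $1$ on the diagonal, $-\frac35$ on the edges and $-\frac12$ elsewhere. Obtain $\mathcal S_2$ from $M$ by Lemma 2.3, using the matrices $(1)$, $\mathcal R_{2,5}$ and $\mathcal R_{2,4}$. Take $\mathcal S_0=\mathcal W$, and take $\mathcal R_{3,4}$ for both $\mathcal S_1$ and $\mathcal S_3$.

Glue $\mathcal S_0,\dots,\mathcal S_4$, using $U_2=U_4=X$ as a single factor. The resulting tensor $\mathcal T$ has dimension $O(nN)$. In each of the five arrays, an entry $-1$ requires distinct indices within each group. Hence $\mathcal T$ is simple.

*Step 3: estimates.* Let $u\in\Delta_X$, and let $y_i$ be the mass of the $i$th fibre. Put
$$\bar u_{(i,t)}=y_i/N,\qquad \xi=u-\bar u,\qquad \rho=\|\xi\|_2^2.$$
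The vector $\xi$ has sum zero on each fibre, so
$$u^\top Mu=-\tfrac12+\tfrac1{10}\,\xi^\top(15I-A)\xi\ \ge\ -\tfrac12+\tfrac7{10}\rho.\tag{3.2}$$

By the arithmetic–geometric mean inequality, each block $B$ satisfies
$$\prod_{z\in B}|\xi_z|\le\frac16\sum_{\{z,z'\}\subset B}\xi_z^2\xi_{z'}^2,\qquad \prod_{z\in B}u_z\le\frac1{16}\cdot\frac16\sum_{\{z,z'\}\subset B}u_zu_{z'}.$$
No pair lies in two blocks. Summing over blocks therefore gives
$$48|P(\xi)|\le4\rho^2,\qquad48|P(u)|\le\tfrac14.\tag{3.3}$$

Now expand $P(\bar u+\xi)$. The term without $\xi$ is $g(y)/N^3$. The terms linear in $\xi$ vanish after summation over $t$. For each $\nu$ there are ten sums over $t$ with two or three factors $\xi$. Each is at most $\rho/N$ in absolute value, by Cauchy–Schwarz and the bounds $|\xi_z|\le1$, $\bar u_z\le1/N$.

Thus the error $E=48\,(P(u)-g(y)/N^3)$ satisfies both
$$|E|\le4\rho^2+480D\rho/N\qquad\text{and}\qquad|E|\le\tfrac14+48D/N^3.$$
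Using the first bound when $\rho\le\frac14$ and the second otherwise, we get
$$|E|\le1.05\,\rho.\tag{3.4}$$

*Step 4: the minimum.* Let $x$ be a point of the simplex of $\mathcal T$. Let $a,b$ be as in (2.1), and let $u$ be the marginal on $X$. By (3.1), (3.2) and Lemma 2.2,
$$\mathcal Tx^4\ge\varphi(a,b)+48a^4P(u)+4.2\,a^2b^2\rho .$$
If $b\ge a/2$, then (3.4) gives
$$\mathcal Tx^4\ge\varphi(a,b)+48a^4g(y)/N^3.\tag{3.5}$$

Suppose instead that $b<a/2$. The derivative of $\varphi(1,t)$ is $(t-1)(2t^2+5t-1)$. So on $[0,\frac12]$ this function first increases and then decreases, and it is at least $\frac{13}{32}$. By (3.3),
$$\mathcal Tx^4\ge\big(\tfrac{13}{32}-\tfrac14\big)a^4\ge\tfrac5{162}>\Phi\big(48\mu(g)/N^3\big).$$

Conversely, for all $a,b,y$, equality in (3.5) is attained by taking $u=\bar u$ and choosing the other marginals optimally. This proves the formula for $\mu(\mathcal T)$.

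Finally, let $\mu(g)=0$. Every zero of $\mathcal T$ satisfies (3.5), so it has $a=b=\frac12$ and $y\in Z(g)$. Every $y\in Z(g)$ occurs in this way. At such a point, $y_i$ is twice the total weight of the indices lying over the $i$th fibre. This defines the required matrix $\pi$. ∎

### 3.2. Applications to a general tensor

Theorem 3.1 is efficient only when the coefficients are small. The next lemma removes long binary expansions without introducing any error. Put $\Omega_s=\{y\in\mathbb R^n_+:\sum_iy_i\le s\}$.

**Lemma 3.2.** *Let $p$ be a nonzero polynomial of degree at most 4 in $y_1,\dots,y_n$. Suppose its coefficients lie in $2^{-\ell}\mathbb Z\cap[-B,B]$, where $\ell,B\geq 1$. In time polynomial in $n,\ell,B$ one can construct an integer quartic form $g$, with $\|g\|$ polynomially bounded, such that the map $\pi x=(2x_1,\dots,2x_n)$ has the following properties:*

1. *$\pi x\in\Omega_2$ and $g(x)\ge p(\pi x)$ for every $x$ in the simplex;*
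2. *every $y\in\Omega_1$ equals $\pi x$ for some $x$ in the simplex with $g(x)=p(y)$.*

**Proof.** Write $p$ as a sum of polynomially many terms $\pm c\,w_1w_2$. Here $w_1,w_2$ are monomials of degree at most 2, and $c=\sum_{j=1}^\ell d_j2^{-j}$ with $d_j\in\{0,1\}$.

Define $L$ on $\mathbb R^\ell$ by $(Lz)_j=2z_j-z_{j+1}$, where $z_{\ell+1}=0$. Its inverse has operator norm at most 1, and $(L^{-1}d)_1=c$.

For each term introduce new variables $u_1,u_2\in\mathbb R$ and $z,\lambda\in\mathbb R^\ell$. Let $k$ be the total number of new variables. With $e_1$ the first unit vector, put
$$\alpha_i=w_i-u_i,\qquad r=Lz-d,\qquad r'=L^\top\lambda-u_1u_2e_1,$$
$$R=\alpha_1^2+\alpha_2^2+\|r\|_2^2+\|r'\|_2^2,\qquad Q=z_1(u_1u_2+\alpha_1u_2+\alpha_2u_1)-\lambda^\top r .$$
Both $R$ and $Q$ have degree at most 4 and small integer coefficients.

Let $\zeta=(L^{-1}r)_1$. Then $z_1=c+\zeta$ and $\lambda^\top r=u_1u_2\zeta+r'^\top L^{-1}r$. Therefore
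$$Q-cw_1w_2=-c\alpha_1\alpha_2+\zeta(\alpha_1u_2+\alpha_2u_1)-r'^\top L^{-1}r .$$
If $|u_1|,|u_2|\le2k$, the right side is at most $(2k+1)R$ in absolute value.

Replace each term $\pm cw_1w_2$ of $p$ by $\pm Q+(2k+1)R$. The resulting polynomial is at least $p(y)$ whenever the new variables lie in $[0,2k]$. It equals $p(y)$ when all the $R$ vanish. For $y\in\Omega_1$ they vanish at
$$u_i=w_i(y),\qquad z=L^{-1}d,\qquad\lambda_j=2^{-j}u_1u_2,$$
and all these numbers lie in $[0,1]$.

Now take simplex coordinates $(x_1,\dots,x_n,x_1',\dots,x_k',x_0)$. Substitute $2x_i$ for $y_i$ and $2kx'_j$ for the $j$th new variable. Homogenize to degree 4 using the sum of all coordinates. The resulting form $g$ has both properties. ∎

Combining the last two results gives the main theorem in order 4.

**Theorem 3.3.** *Given a rational 4th order symmetric tensor $\mathcal A$, one can compute in polynomial time a simple 4th order sign tensor that represents $\mathcal A$.*

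**Proof.** Multiply $\mathcal A$ by a positive rational so that the coefficients of its form are dyadic numbers in $[-1,1]$ of polynomial length. Put
$$p(y)=\mathcal Ay^4+\tfrac12\Big(\sum_iy_i-1\Big)^2.$$
If $\mu(\mathcal A)>0$, then $p>0$ on $\Omega_2$. If $\mu(\mathcal A)=0$, then $p\ge0$ on $\Omega_2$, with zero set $Z(\mathcal A)\subset\Omega_1$. If $\mu(\mathcal A)<0$, then $p$ is negative somewhere in $\Omega_1$.

Hence the form $g$ of Lemma 3.2 represents $\mathcal A$. Apply Theorem 3.1 to $g$ with the least admissible $N$. ∎

### 3.3. Minimum values

Call $\delta$ a **digit** if $\delta=4c_1+3c_2$ for some $c_1\in C_3$ and $c_2\in C_{2,2}$ with $c_1\ge c_2$.

**Lemma 3.4.** *Let $\delta$ be a digit, let $c\in C_4$, and put $\gamma=(c+\delta)/8$. If $\gamma\le c$, then $\gamma\in C_4$.*

**Proof.** For $a+b=1$ and $w=(a-b)^2\in[0,1]$, we have
$$c(a^4+b^4)+4c_1(a^3b+ab^3)+6c_2a^2b^2=\gamma+\frac w8\big[6(c-c_2)(1-w)+(7c-\delta)w\big].$$
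The hypothesis says that $7c\ge\delta$, and $\delta\ge7c_2$. So the bracket is nonnegative and the minimum is $\gamma$. Apply Lemma 2.1. ∎

**Lemma 3.5.** *There is a set of digits such that every $x\in(0,7]$ satisfies $x/1.14\le-\delta\le x$ for some $\delta$ in the set. The set consists of finitely many rationals, including $-7$, and the numbers $-4/(2^iN_0)$ with $i\ge0$ and $17\le N_0\le32$.*

**Proof.** For $17\le N_0\le32$, join an edgeless graph on $N_0-16$ vertices completely to a $(32-N_0)$-regular graph on 16 vertices. The result is 16-regular. The spectrum of a join gives $\lambda_2\le32-N_0$. The complement is $(N_0-17)$-regular, which gives $\lambda_2\le N_0-18$. Thus $\lambda_2\le7$.

Since $2\sqrt{15}<8$, Theorem 1.4(ii) now gives a 16-regular graph with $\lambda_2\le8$ on $N=2^iN_0$ vertices for every $i$. Let $A$ be its adjacency matrix. Let $M$ have entries $1$ on the diagonal, $-\frac12$ on the edges and $-\frac13$ elsewhere. On the simplex,
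$$u^\top Mu=-\tfrac13+\tfrac16u^\top(8I-A)u ,$$
and this is minimized at the uniform vector. So $-\frac13-\frac4{3N}\in C_{2,2}$. With $c_1=\frac14$ we obtain the digit $-4/N$. The numbers $4/N$ decrease from $\frac4{17}$ to $0$, with consecutive ratios at most $\frac{17}{16}$.

Next, the $k\times k$ matrix with diagonal entries $1$ and other entries $2/j-1$ has minimum
$$c(j,k)=1-2(1-1/j)(1-1/k).$$
By Lemma 2.3 this lies in $C_{2,2}$, and the same holds when $j$ or $k$ is $\infty$. We obtain the following digits, with $k=\infty$ allowed in each row.

| $c_1$ | $c_2$ | $-\delta$ | range of $k$ | first and last value |
|---|---|---|---|---|
| $1/4$ | $c(4,k)$ | $\frac12-\frac9{2k}$ | $k\ge17$ | $\frac4{17},\ \frac12$ |
| $1/4$ | $c(6,k)$ | $1-\frac5k$ | $k\ge10$ | $\frac12,\ 1$ |
| $1/4$ | $c(9,k)$ | $\frac43-\frac{16}{3k}$ | $k\ge16$ | $1,\ \frac43$ |
| $1/4$ | $c(\infty,k)$ | $2-\frac6k$ | $k\ge9$ | $\frac43,\ 2$ |
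| $-1/9$ | $c(\infty,k)$ | $\frac{31}9-\frac6k$ | $k\ge5$ | $\frac{101}{45},\ \frac{31}9$ |
| $\mu(\mathcal R_{3,k})$ | $-1$ | $7-\frac{24}k+\frac{16}{k^2}$ | $k\ge6$ | $\frac{31}9,\ 7$ |

In each row $-\delta$ is increasing and concave in $k$, so the first consecutive ratio is the largest. The largest of these first ratios occurs in the last row and equals $1719/1519<1.14$. The only gap between rows has ratio $101/90<1.14$. It therefore suffices to keep $k=\infty$ and finitely many other values in each row. ∎

**Theorem 3.6.** *The set $C_4\cap[-1,0]$ consists of all algebraic numbers in $[-1,0]$.*

**Proof.** Clearly $-1\in C_4$. Theorem 3.1 applied to $(y_1-y_2)^4$ gives $0\in C_4$. Let $\gamma\in(-1,0)$ be algebraic.

If $\gamma<-\frac78$, then by Lemma 3.4 with $\delta=-7$ it suffices to treat $8\gamma+7$. This replacement multiplies $\gamma+1$ by 8. After finitely many steps we may therefore assume that $-\frac78\le\gamma<0$.

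*Step 1: reduction to a small remainder.* Put $\gamma_0=\gamma$. Given $\gamma_j<0$, choose $\delta_j$ by Lemma 3.5 with $x=8|\gamma_j|$, and put $\gamma_{j+1}=8\gamma_j-\delta_j$. Then
$$0.99\,\gamma_j\le\gamma_{j+1}\le0 .$$
By Lemma 3.4, $\gamma_{j+1}\in C_4$ implies $\gamma_j\in C_4$. So it suffices to show that some $\gamma_j$ lies in $C_4$, and we may assume that none is zero.

Let $N$ tend to infinity through multiples of 72, and put $\Lambda=N^3/48$. Let $J$ be the first index with $|\gamma_J|\le\Lambda^{-3}$. Then $J=O(\log N)$, and $|\delta_j|>\Lambda^{-3}$ for $j<J$. By the description of the digits in Lemma 3.5,
$$\gamma_J=8^J\gamma-r,$$
where $r$ is a rational number with $O(\log N)$ bits.

Choose $\theta\in[16\gamma_J,0]$ with $\Phi(\theta)=\gamma_J$. By Theorem 3.1, it is enough to find an integer quartic form $g$ with
$$\mu(g)=\Lambda\theta,\qquad\|g\|\le(\log N)^{O(1)}.\tag{3.6}$$

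*Step 2: a nonsingular system for $\Lambda\theta$.* Put $\psi(t)=\varphi(\frac12+t,\frac12-t)=3t^2-4t^4$. Let $a=\frac12+t$ attain the minimum defining $\Phi(\theta)$. Then $\psi(t)\le|\theta|$, so $t=O(\Lambda^{-3/2})$. In particular, the minimum is interior.

Let $f$ be the minimal polynomial of $\gamma$. The point $(z_1,z_2,z_3)=(\Lambda\theta,\Lambda t,\Lambda\gamma_J)$ tends to $0$ and solves
$$\begin{aligned}
\Lambda\psi(z_2/\Lambda)+z_1(\tfrac12+z_2/\Lambda)^4-z_3&=0,\\
\Lambda\psi'(z_2/\Lambda)+4z_1(\tfrac12+z_2/\Lambda)^3&=0,\\
8^J\Lambda\,f\big(8^{-J}(r+z_3/\Lambda)\big)&=0 .
\end{aligned}$$
These polynomials have bounded degree and rational coefficients with $O(\log N)$ bits. The argument of $f$ equals $\gamma+(z_3-\Lambda\gamma_J)/(8^J\Lambda)$. Hence they converge coefficientwise to the independent linear forms
$$z_1/16-z_3,\qquad z_1/2+6z_2,\qquad f'(\gamma)z_3 .$$

Introduce a new unknown for each monomial of degree at least 2, up to the degree of the system. Add an equation expressing it as a product of two earlier unknowns. The system is now square and quadratic.

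Multiply each equation by a factor $1+o(1)$ that makes its coefficients dyadic with $O(\log N)$ bits. If $q$ is a common denominator, one may use $q\lceil2^s/q\rceil2^{-s}$ with $Nq\le2^s<2Nq$.

We obtain quadratic maps $h_N:\mathbb R^n\to\mathbb R^n$, with $n$ fixed, that converge coefficientwise to a map $h$. We have $h(0)=0$, and the Jacobian $Dh(0)$ is invertible. Each $h_N$ has a zero $z^N$ with first coordinate $\Lambda\theta$, and $z^N\to0$.

*Step 3: turning the solution into a minimum.* Consider the cubic
$$F_N(z,\lambda)=z_1-\lambda^\top h_N(z).$$
For large $N$ it has the critical point $w^N=(z^N,\,Dh_N(z^N)^{-\top}e_1)$, with critical value $\Lambda\theta$. These points converge to a critical point $w^*$ of the limit cubic $F$.

The Hessian $H$ of $F$ at $w^*$ is invertible, because its $\lambda\lambda$-block is zero and its off-diagonal blocks are invertible. Fix an integer $K$ such that $H+2KH^2$ is positive definite, and put
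$$p_N=F_N+K\|\nabla F_N\|_2^2 .$$
This quartic also has the critical point $w^N$, with value $\Lambda\theta$. The Hessian of its limit at $w^*$ is $H+2KH^2$. So there is a fixed ball around $w^*$ on which $p_N$ is convex for all large $N$.

Fix a map $y\mapsto w^0+2^{-i}y$, with $w^0$ dyadic, that sends $\Omega_2\subset\mathbb R^{2n}$ into this ball and sends an interior point of $\Omega_1$ to $w^*$. For large $N$, the polynomial $p_N(w^0+2^{-i}y)$ has minimum $\Lambda\theta$ on $\Omega_2$, attained in $\Omega_1$. Its coefficients are bounded and dyadic with $O(\log N)$ bits. Lemma 3.2 now gives (3.6). ∎

## 4. Copositivity of higher order sign tensors

### 4.1. Minimum values

**Theorem 4.1.** *For every $m\ge4$, the set $C_m\cap[-1,0]$ consists of all algebraic numbers in $[-1,0]$.*

**Proof.** We use induction on $m$, starting from Theorem 3.6. Let $m\ge5$. Write
$$(a+b)^m=a^m+b^m+F+G,$$
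where $G$ collects the terms in which both exponents are at most 3. Thus $G=10a^2b^2(a+b)$ for $m=5$, $G=20a^3b^3$ for $m=6$, and $G=0$ for $m\ge7$. In each case $G\le2F$ for $a,b\ge0$.

Let $c\in C_m$, let $e\in\{0,-\frac12,-1\}$, and let $\ell\in[-1,0]$ be algebraic. By Lemmas 2.1 and 2.2 and the induction hypothesis,
$$\Psi_{c,e}(\ell)=\min_{a,b\ge0,\ a+b=1}\big(c(a^m+b^m)+\ell F+eG\big)\in C_m .$$
As a function of real $\ell$, this is continuous and semialgebraic over the real algebraic numbers. Hence every algebraic number between $\Psi_{c,e}(-1)$ and $\Psi_{c,e}(0)$ is attained at an algebraic $\ell$, and so lies in $C_m$.

Let $F_0,G_0$ be the values of $F,G$ at $a=b=\frac12$. This point minimizes $a^m+b^m$ and maximizes $G$. Therefore
$$\Psi_{1,e}(0)=2^{1-m}+eG_0,\qquad\Psi_{1,e}(-1)\le2^{1-m}+eG_0-F_0 .$$
Since $F_0\ge G_0/2$, the three choices of $e$ cover the interval $[-1+2^{2-m},0]$, which contains $[-\frac78,0]$.

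Now let $c=-1+\eta\in C_m$ with $0<\eta\le\frac18$, and take $e=-1$. On $a+b=1$ the form equals $-1+\eta(a^m+b^m)+(1+\ell)F$. Since $F\ge\eta(F+G)$, we obtain
$$\Psi_{c,-1}(0)\ge-1+\eta,\qquad\Psi_{c,-1}(-1)\le-1+\eta/16 .$$
Taking successively $\eta=\frac18\cdot16^{-j}$ for $j=0,1,\dots$ covers $(-1,-\frac78]$. Finally, $-1\in C_m$. ∎

Together with Theorem 1.3, this gives the following.

**Corollary 4.2.** *For every $m\ge4$, every algebraic number in $[\frac12,1]$ is the Turán density of a finite family of $m$-uniform hypergraphs. In particular, no number in $[\frac12,1)$ is a jump: each is a limit from above of Turán densities.*

### 4.2. Universality and its consequences

**Theorem 4.3.** *Fix $m\ge4$. Given a rational 4th order symmetric tensor $\mathcal A$, one can compute in polynomial time a sign tensor of order $m$ that represents $\mathcal A$.*

**Proof.** By Theorem 3.3 and transitivity, it suffices to represent a sign tensor $\mathcal T'$ of order $m-1\ge4$ by one of order $m$, increasing the dimension by at most a constant factor.

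Put
$$\ell=-\frac1m\min_{t>0}\,(t+t^{1-m}).$$
This is an algebraic number in $(-1,0)$. The form $a^m+m\ell ab^{m-1}+b^m$ is nonnegative on the simplex. It has exactly one zero $(a_*,b_*)$ there, and $a_*,b_*>0$.

Take $\mathcal S_{m-1}=\mathcal T'$. By Theorem 4.1 and Lemma 2.2, we can fix the other arrays, independently of $\mathcal T'$, so that
$$\mu(\mathcal S_0)=\mu(\mathcal S_m)=1,\qquad\mu(\mathcal S_1)=\ell,\qquad\mu(\mathcal S_k)=0\quad(2\le k\le m-2).$$
The glued tensor $\mathcal T$ satisfies
$$\mu(\mathcal T)=\min_{a,b\ge0,\ a+b=1}\big(a^m+m\ell ab^{m-1}+b^m+m\,\mu(\mathcal T')\,a^{m-1}b\big),\tag{4.1}$$
which has the same sign as $\mu(\mathcal T')$.

Suppose both are zero. By (2.1), every zero of $\mathcal T$ has $a=a_*$ and $u_{(m-1)}\in Z(\mathcal T')$, and every point of $Z(\mathcal T')$ occurs. On $a=a_*$, the map $x\mapsto u_{(m-1)}$ is given by a matrix with at most one nonzero entry in each column. ∎

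**Corollary 4.4.** *For every fixed $m\ge4$, copositivity and strict copositivity of $m$th order sign tensors are both $\forall\mathbb R$-complete. For $m=4$ this remains true for simple sign tensors. In particular, deciding whether a 4-uniform hypergraph has normalized Lagrangian at most $\frac12$ is $\forall\mathbb R$-complete.*

**Proof.** Both properties are universal sentences over the reals.

For hardness, let $q$ be a rational quartic form. The form
$$q(y-y')+\sum_i y_i^2y_i'^2$$
is copositive exactly when $q$ is nonnegative. It is strictly copositive exactly when $q$ is positive definite.

Nonnegativity of $q$ is $\forall\mathbb R$-hard by Theorem 1.2, and so is positive definiteness. Indeed, quadratic polynomials $f_i(z)$ have no common zero in the unit ball exactly when the quartic form
$$\sum_i\big(w^2f_i(z/w)\big)^2+\big(w^2-\|z\|_2^2-s^2\big)^2$$
is positive definite in $(z,w,s)$. Now apply Theorems 3.3 and 4.3. ∎

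The next consequence needs no complexity assumption.

**Corollary 4.5.** *Let $m\ge4$ and $k\ge1$. There is a sign tensor of order $m$ that is not copositive, although all its principal subtensors of dimension at most $k$ are copositive. The same holds for strict copositivity. For $m=4$ the examples can be taken simple.*

**Proof.** There are finitely many sign tensors of order $m$ and dimension at most $k$. So their negative minima are all at most $-\varepsilon$, for some $\varepsilon>0$.

Theorem 3.1 with $g=-y_1^4$ and large $N$ gives a simple 4th order tensor with minimum in $(-\varepsilon,0)$. By (4.1), raising the order keeps the minimum in this interval. Every principal subtensor has minimum greater than $-\varepsilon$, so those of dimension at most $k$ are copositive.

For strict copositivity, represent the form $\sum_{i=1}^k(y_i-y_{i+1})^4$. Its only zero on the simplex has $k+1$ positive coordinates. The representing tensor therefore has a zero, and each of its zeros has at least $k+1$ positive coordinates. ∎

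**Remark 4.6.** The bound $m\ge4$ in Theorem 4.3 is sharp. Suppose a copositive form of degree at most 3 has two zeros in the relative interior of the same face. Its restriction to the line through them has two double roots and hence vanishes (compare [1]). So its zero set is a finite union of convex sets, and the same is true of every linear image of that set. Such a form cannot represent $(y_1y_2-y_3^2)^2$, whose zero set is an arc of a conic.

## 5. Conclusions

For matrices, restricting the entries to $\pm1$ reduces copositivity to a test on three indices. For tensors of order $m\ge4$, the same restriction leaves the whole problem intact. Sign tensors represent all rational quartic forms, their copositivity is $\forall\mathbb R$-complete, and their minima include every algebraic number in $[-1,0]$. Criteria such as those of Song and Liu therefore cannot be extended to all dimensions by a finite list of forbidden principal subtensors. Unless P = NP, they cannot be extended by any test that runs in polynomial time.

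Sign tensors of order 3 are not universal in our sense. We have not determined the complexity of their copositivity.
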